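\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Egen}{E_{\mathrm{gen}}}
\newcommand{\Eadv}{E_{\mathrm{adv}}}
\newcommand{\Femp}{F_{\mathrm{emp}}}
\newcommand{\Fwn}{F_{\mathrm{wn}}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\erfc}{erfc}
\DeclareMathOperator{\sym}{sym}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\title{Adversarial Training Beyond Linear Models:\\ Exact Asymptotics for Kernel Machines at Every Polynomial Sample Size}
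\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Exact results on adversarial training concern models that are linear in the input, or that behave linearly because the sample size $n$ is proportional to the dimension $d$. We solve a nonlinear case: kernel machines trained against worst-case perturbations of Gaussian inputs, at every polynomial sample size $d^\ell\lesssim n\ll d^{\ell+1}$. For any noisy labelling rule and any perturbation set of bounded Euclidean radius, including $\ell_\infty$ balls at their usual scale, the trained machine approaches the minimiser of a convex population problem driven by one white noise. The main step shows that the damage done by an optimal attacker has much lower complexity than the predictor, and therefore cannot be overfitted. For ellipsoidal attacks and generic nonlinear teachers, the limit involves finitely many variables and is a Block Feature Model in the sense of Tanner et al. Its blocks are Hermite degrees, and the attack weight of a block is linear in its degree. The limiting classifier is linear in these features for $n\ll d^3$ and can be nonlinear beyond. With isotropic data and Euclidean attacks, the accuracy--robustness trade-off is absent for $n\ll d^2$ and present for $d^2\ll n\ll d^3$.
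\end{abstract}

\section{INTRODUCTION}

Adversarial training fits a model to the worst perturbation of each training input \cite{madry}. It is the standard defence against adversarial examples, and it often costs accuracy. A common explanation is that data contain features of different robustness, and that a robust model has to give up the fragile ones \cite{tsipras,ilyas}.

Tanner, Vilucchio, Loureiro and Krzakala \cite{tanner} made this explanation quantitative. In their Block Feature Model (BFM), a linear classifier sees several blocks of Gaussian features, each with its own usefulness and exposure to attack. They computed the exact errors of adversarial training, and found that its effect survives at large sample size only if there are several feature types. They also suggested that the BFM describes nonlinear networks in the lazy regime, that is, kernel machines.

Two obstacles separate the linear theory from this suggestion. First, the attacker moves the input and not the feature vector. The inner maximisation is then non-concave, and the loss of a sample depends on the predictor over a whole $d$-dimensional neighbourhood. Second, an inner-product kernel learns nothing nonlinear until $n$ is of order $d^2$, and at that scale its features cannot in general be replaced by Gaussian ones \cite{wen}.

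This paper removes both obstacles. Our \textbf{main contributions} are the following.
\begin{itemize}
\item We determine the adversarially trained kernel machine, as a function, at every polynomial sample size (Theorem~\ref{thm:main}). The inner maximisation is exact, the perturbation set need not be convex, and no form is assumed for the labelling rule.
\item We prove a dimension-free structure theorem for Lipschitz functions of vector-valued Gaussian polynomials (Proposition~\ref{prop:structure}). Polynomials of degree $\ell$ have order $d^\ell$ parameters, but it implies that the damage an optimal attacker does to them has metric entropy $O(d^{\ell-1})$.
\item For ellipsoidal attacks and generic teachers we obtain a finite-dimensional formula (Theorem~\ref{thm:bfm}). It derives the BFM from a nonlinear model and gives its parameters explicitly.
\item We locate the range of validity of the linear theory. A system of the form found in \cite{tanner} holds for $n\ll d^3$ and can fail beyond. Nonlinearity alone creates a trade-off, even when data and attack are isotropic (Propositions~\ref{prop:linear} and~\ref{prop:tradeoff}).
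\end{itemize}
Section~\ref{sec:setting} specifies the model and Section~\ref{sec:main} states the two theorems. Section~\ref{sec:tradeoffs} draws consequences for the trade-off, and Section~\ref{sec:remarks} discusses overfitting and scope. All proofs are in the supplementary materials.

\subsection*{Related works}
\paragraph{Adversarial attacks ---}
Sharp analyses of adversarial training exist for linear regression \cite{jsh} and linear classification \cite{js,taheri,tanner}, with extensions to other regularisers \cite{vtlk}, label-preserving attacks \cite{vzl} and stochastic gradient dynamics \cite{sabelli}. The closest nonlinear result is due to Hassani and Javanmard \cite{hj}. They treat random features regression with a linear target, Euclidean attacks and $n\asymp d$, where the attack reduces to a penalty on a gradient norm. Mousavi-Hosseini et al.\ \cite{mje} show, by conditioning on the relevant directions, that these suffice for Euclidean robustness in multi-index regression. We use a related conditioning in Appendix~\ref{app:bfm}. Yadav et al.\ \cite{yadav} study the robustness of kernel machines empirically, and train them against a first-order approximation of the input-space attack.

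\paragraph{Exact asymptotics ---}
Without an adversary, kernel ridge regression is understood at polynomial sample sizes \cite{gmmm,xiao}. The idea that high-degree components act as an additional regulariser comes from this literature. For general losses, Gaussian equivalence is proved by Lindeberg's method in \cite{hulu,ms}, and its limits are studied in \cite{yaakoubi}. Wen et al.\ \cite{wen} prove a conditional Gaussian equivalence for random features at $n\asymp d^2$, using central limit theorems on Wiener chaos \cite{np}, and announce an extension to higher scalings. We follow these works in combining such limit theorems with Lindeberg's method and Gordon's inequality \cite{toh,mm}. Our decompositions of polynomials are in the spirit of Kane \cite{kane} and De and Servedio \cite{ds}.

In these universality results the loss of a sample depends on one score, or on a fixed number of scores. Here it depends on all derivatives of the predictor at the sample, through a non-convex optimisation. To our knowledge, no exact asymptotics for input-space adversarial training were previously known in a regime where the model learns a nonlinear function.

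\section{SETTING SPECIFICATION}\label{sec:setting}

We use whitened coordinates. The covariate is $\Sigma_x^{1/2}x$ with $x\sim\mathcal N(0,I_d)$, and the label $y\in\{-1,+1\}$ is drawn from a law $\PP(y\mid x)$ that may depend on $d$. For a score $f:\RR^d\to\RR$ and a compact set $K$, the \emph{robust margin} is
\[
\mu_K(f)=\mu_K(f;x,y)=\min_{\delta\in K}\,y f(x+\delta).
\]
Given an \emph{attack set} $K_g$, the clean and adversarial errors are
\[
\Egen(f)=\PP_{x,y}\big(yf(x)\le0\big),\qquad \Eadv(f)=\PP_{x,y}\big(\mu_{K_g}(f)\le0\big).
\]
We write $|\cdot|$ for Euclidean norms, and $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the $L^2$ norm and inner product of functions. The polynomials of degree at most $j$ form the space $\cP_j$. Its subspace $\cH_j=\cP_j\ominus\cP_{j-1}$ is the $j$-th \emph{chaos}, spanned by the Hermite monomials of degree $j$.

\subsection{Empirical Risk Minimisation with Input-Space Attacks}

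Let $\|\cdot\|_\kappa$ be the reproducing kernel Hilbert space norm of the kernel $\kappa(x^\top\Sigma_xx'/d)$. Given independent samples $(x_i,y_i)_{i\le n}$ and a \emph{defence set} $K_t$, the estimator $\hat f$ is the unique minimiser of
\begin{equation}\label{eq:erm}
\cL_n(f)=\frac1n\sum_{i=1}^n\max_{\delta\in K_t}g\big(y_if(x_i+\delta)\big)+\frac{\lambda}{2n}\|f\|_\kappa^2 .
\end{equation}
As in \cite{tanner}, the defence and attack sets may differ.

\subsection{Block Feature Data with a Nonlinear Teacher}\label{sec:bfm}

Our explicit formulas concern the following special case. The coordinates form $k$ blocks, with relative sizes tending to $\phi_j>0$. On block $j$ the data, defence and attack matrices $\Sigma_x,\Sigma_\delta,\Sigma_\upsilon$ are the identity times fixed positive numbers $\psi_j,\Delta_j,\Upsilon_j$. The perturbation sets are the ellipsoids of \cite{tanner}, which in whitened coordinates read
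\[
K_t=\{\delta:\delta^\top\Sigma_x\Sigma_\delta^{-1}\delta\le\varepsilon_t^2\},\qquad
K_g=\{\delta:\delta^\top\Sigma_x\Sigma_\upsilon^{-1}\delta\le\varepsilon_g^2\}.
\]

For a \emph{type} $a\in\{0,1,2,\dots\}^k$, let $|a|=\sum_ja_j$. Let $\cH_a\subset\cH_{|a|}$ be spanned by the Hermite monomials that have degree $a_j$ in block $j$. The labels are
\begin{equation}\label{eq:teacher}
y=\sign\Big(\sum_{a\ne0}\sqrt{t_a}\,Z_a(x)+\tau\xi\Big),\qquad \xi\sim\mathcal N(0,1),
\end{equation}
with fixed $\tau>0$ and fixed $t_a\ge0$ such that $\rho=\sum_at_a<\infty$. Each $Z_a\in\cH_a$ has unit norm and is \emph{diffuse}: every non-trivial matrix flattening of its coefficient tensor has operator norm tending to zero. By the fourth moment theorem \cite{np}, this is equivalent to $\E Z_a^4\to3$. Linear functions are diffuse, so the teacher of \cite{tanner} is included. A uniformly random unit vector of $\cH_a$ is also diffuse with high probability.

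\section{MAIN TECHNICAL RESULTS: EXACT ASYMPTOTICS}\label{sec:main}

\textbf{Assumptions.} All limits are taken as $d\to\infty$.
\begin{description}
\item[(A1)] For an integer $\ell\ge1$, $\liminf n/d^\ell>0$ and $n/d^{\ell+1}\to0$. The penalty $\lambda>0$ is fixed.
\item[(A2)] The spectrum of $\Sigma_x$ stays in a compact subset of $(0,\infty)$, and $\tr\Sigma_x/d\to1$. The Bayes error $\E\min_y\PP(y\mid x)$ is bounded away from zero.
\item[(A3)] $K_t$ and $K_g$ are compact, contain $0$, and lie in a centred Euclidean ball of fixed radius $R$.
\item[(A4)] $\kappa(s)=\sum_jc_js^j$ is a fixed entire function with $\ell\le\deg\kappa\le\infty$, and $c_j>0$ for all $j\le\deg\kappa$.
\item[(A5)] $g$ is differentiable, strictly convex, decreasing and $1$-Lipschitz, with $\inf g=0$.
\end{description}
Examples are the logistic loss, the kernels $(1+s)^D$ and $e^s$, and $\ell_p$ balls of radius $\varepsilon d^{1/p-1/2}$ for $2\le p\le\infty$.

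Let $g_V(t)=\min_h\{g(t+h)+h^2/2V\}$ be the Moreau envelope, with $g_0=g$. For $f\in\cP_\ell$ put
\[
V_0=\frac1\lambda\sum_{j>\ell}c_j,\qquad
Q(f)=\frac{d^\ell}{n\,c_\ell}\Big|(\Sigma_x^{-1/2})^{\otimes\ell}\frac{\nabla^\ell f}{\ell!}\Big|^2,\qquad
\beta(f)=\frac{\langle\zeta,f\rangle}{\sqrt n}.
\]
Here $\zeta$ is a \emph{white noise}, that is, a standard Gaussian vector in $\cH_\ell$. For a square-integrable random variable $X$ and a real $\beta=\beta_+-\beta_-$, define
\begin{equation}\label{eq:Lambda}
\Lambda(X;\beta)=\inf_{h\in L^2}\Big\{\E g_{V_0}(X+h)+(\|h\|-\beta)_+\Big\}
=\beta_-+\sup_{V>0}\Big\{\E g_{V_0+V}(X)-\frac{\beta_+^2}{2V}\Big\}.
\end{equation}
The \emph{white-noise risk} is the convex function
\begin{equation}\label{eq:wn}
\cW_\zeta(f)=\Lambda\big(\mu_{K_t}(f);\beta(f)\big)+\frac\lambda2Q(f),\qquad f\in\cP_\ell .
\end{equation}
The expectation in $\Lambda$ is over a fresh pair $(x,y)$. The training set does not appear.

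\begin{theorem}\label{thm:main}
Under (A1)--(A5), $\cW_\zeta$ has a unique minimiser $f_\zeta$. The training set and $\zeta$ can be coupled so that, for an independent test input $x$,
\[
\sup_{|\delta|\le R}\big|\hat f(x+\delta)-f_\zeta(x+\delta)\big|\to0
\qquad\text{and}\qquad \cL_n(\hat f)-\cW_\zeta(f_\zeta)\to0
\]
in probability. In particular, for every $\eta>0$, with probability tending to one,
\[
\PP_{x,y}\big(\mu_{K_g}(f_\zeta)\le-\eta\big)-\eta\le\Eadv(\hat f)\le\PP_{x,y}\big(\mu_{K_g}(f_\zeta)\le\eta\big)+\eta .
\]
The choice $K_g=\{0\}$ gives the clean error.
\end{theorem}

The machine overfits in two ways. Components of degree above $\ell$ build a bump around each training point, which is flat at the scale of the attack; this produces $V_0$. Components of degree $\ell$ trade a correlation $\beta$ with noise for a shift $h$ of the training margins. Neither mechanism changes how much the attacker gains, which is why the attack enters \eqref{eq:wn} through the population margin.

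We now turn to the model of Section~\ref{sec:bfm}. Suppose that $\ell!\,n/d^\ell\to\alpha\in(0,\infty]$, and define
\begin{equation}\label{eq:blocks}
\bar\Delta_a=\sum_ja_j\frac{\Delta_j}{\psi_j},\qquad
\bar\Upsilon_a=\sum_ja_j\frac{\Upsilon_j}{\psi_j},\qquad
\bar\psi_a=\prod_j\psi_j^{a_j},\qquad
\bar\phi_a=|a|!\prod_j\frac{\phi_j^{a_j}}{a_j!}.
\end{equation}
Let $z$ be a standard Gaussian vector with one \emph{signal} coordinate $z_a$ for each $1\le|a|\le\ell$ and one \emph{noise} coordinate $z'_a$ for each $|a|=\ell$. Write $a(i)$ for the type of coordinate $i$. The effective label and defence set are
\[
y=\sign\Big(\sum_{|a|\le\ell}\sqrt{t_a}z_a+\tau_\ell\xi\Big),\quad \tau_\ell^2=\tau^2+\sum_{|a|>\ell}t_a,\qquad
\cE_t=\Big\{v:\sum_i\frac{v_i^2}{\bar\Delta_{a(i)}}\le\varepsilon_t^2\Big\}.
\]
The set $\cE_g$ is defined likewise from $\bar\Upsilon$ and $\varepsilon_g$.

Give the normalised Hermite monomial $h_\nu(z)$ the type $a(\nu)=\sum_i\nu_ia(i)$. Let $\mathcal V_\ell$ be the span of those with $|a(\nu)|\le\ell$. For $p\in\mathcal V_\ell$, let $p_a$ be its component of type $a$, and let $\sigma_a$ be the coefficient of $z'_a$. Define
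\begin{equation}\label{eq:limit}
\cW_\infty(p)=\Lambda\bigg(\min_{v\in\cE_t}y\,p(z+v);\ \sum_{|a|=\ell}\sqrt{\frac{\bar\phi_a}{\alpha}}\,\sigma_a\bigg)
+\frac{\lambda}{2\alpha c_\ell}\sum_{|a|=\ell}\frac{\|p_a\|^2}{\bar\psi_a}.
\end{equation}
This is a convex function whose number of variables depends only on $k$ and $\ell$.

\begin{theorem}\label{thm:bfm}
In the model of Section~\ref{sec:bfm}, under (A1)--(A5), $\cW_\infty$ has a unique minimiser $p_*$, and $\cL_n(\hat f)\to\cW_\infty(p_*)$ in probability. Moreover
\[
\Egen(\hat f)\to\PP\big(y\,p_*(z)\le0\big),\qquad
\Eadv(\hat f)\to\PP\Big(\min_{v\in\cE_g}y\,p_*(z+v)\le0\Big)
\]
in probability, whenever the margin on the right has no atom at zero.
\end{theorem}

There is no atom if some $\sigma_a\neq0$, or if $p_*$ is linear and non-zero. The theorem says that an attack on the input acts on the learned features as a translation inside an ellipsoid, as the BFM postulates. Equation~\eqref{eq:blocks} gives the parameters of that model.

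\section{TRADE-OFFS ACROSS SAMPLE COMPLEXITY REGIMES}\label{sec:tradeoffs}

In this section we keep the setting of Theorem~\ref{thm:bfm} and take $g$ to be the logistic loss.

\subsection{The Linear and Quadratic Regimes}

For a linear function $p(z)=\sum_aw_az_a+\sum_a\sigma_az'_a$, with $\sigma_a=0$ when $|a|<\ell$, define the overlaps
\[
m=\sum_a\sqrt{t_a}w_a,\qquad (q,P,A)=\sum_a(1,\bar\Delta_a,\bar\Upsilon_a)\,(w_a^2+\sigma_a^2).
\]

\begin{proposition}\label{prop:linear}
Let $\ell\le2$. Then $p_*$ is linear, and it is non-zero if and only if
\begin{equation}\label{eq:collapse}
\varepsilon_t^2<\frac{2}{\pi(\rho+\tau^2)}\sum_{|a|\le\ell}\frac{t_a}{\bar\Delta_a}+\frac1\alpha\sum_{|a|=\ell}\frac{\bar\phi_a}{\bar\Delta_a}.
\end{equation}
In that case, with $\vartheta=m/\sqrt{(\rho+\tau^2)q}$,
\begin{equation}\label{eq:errors}
\Egen\to\frac{\arccos\vartheta}{\pi},\qquad
\Eadv\to\int_{-\infty}^{\varepsilon_g\sqrt{A/q}}\erfc\bigg(\frac{-\vartheta s}{\sqrt{2(1-\vartheta^2)}}\bigg)\frac{e^{-s^2/2}}{\sqrt{2\pi}}\,ds .
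\end{equation}
Put $\lambda_a=\mathbf 1\{|a|=\ell\}\,\lambda/(\alpha c_\ell\bar\psi_a)$ and $N_a=\lambda_a+\hat V+\hat P\bar\Delta_a$. The coefficients solve
\begin{gather*}
w_a=\frac{\hat m\sqrt{t_a}}{N_a},\qquad
\sigma_a=\frac{\sqrt{\hat q\,\bar\phi_a/\alpha}}{N_a}\quad(|a|=\ell),\qquad
V=\frac1\alpha\sum_{|a|=\ell}\frac{\bar\phi_a}{N_a},\\
\hat m=-\frac{\E[y\xi G']}{\tau_\ell},\qquad \hat q=\E[G'^2],\qquad \hat V=\E[G''],\qquad \hat P=-\frac{\varepsilon_t\E[G']}{\sqrt P},
\end{gather*}
where $G'$ and $G''$ are the derivatives of $g_{V_0+V}$ at $y\,p_*(z)-\varepsilon_t\sqrt P$.
\end{proposition}

The system closes on the eight unknowns $(m,q,V,P,\hat m,\hat q,\hat V,\hat P)$, like the linear system of \cite{tanner}. The kernel changes it in three ways: the blocks are the types $a$, the lower-degree blocks are not penalised, and $V_0$ is added to $V$ in the loss.

\subsection{Nonlinearity Creates Feature Types}

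Take a single isotropic block and Euclidean perturbations, so that $k=\psi_1=\Delta_1=\Upsilon_1=1$. Then $\bar\Delta_a=\bar\Upsilon_a=a$. The attacker can move a feature of degree $a$ by $\varepsilon_g\sqrt a$ standard deviations. The non-robust features are therefore those of high degree, and a uniform defence of the input penalises them most.

\begin{proposition}\label{prop:tradeoff}
In this isotropic model the following hold in the limit.
\begin{enumerate}
\item If $d\lesssim n\ll d^2$, there is no trade-off. For fixed $\varepsilon_g$, and over all $(\lambda,\varepsilon_t)$ satisfying \eqref{eq:collapse}, $\Eadv$ is an increasing function of $\Egen$.
\item If $d^2\ll n\ll d^3$ and $t_1,t_2,\varepsilon_g>0$, every small enough $\varepsilon_t>0$ gives a strictly larger $\Egen$ and a strictly smaller $\Eadv$ than $\varepsilon_t=0$.
\item If $d^3\ll n\ll d^4$, the conclusion of Proposition~\ref{prop:linear} fails. Even for a non-zero linear teacher, there is a value of $\varepsilon_t$ for which $p_*$ is not linear.
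\end{enumerate}
\end{proposition}

\section{ADDITIONAL REMARKS}\label{sec:remarks}

\paragraph{Robust overfitting.}
Since $\cW_\zeta(0)=g_{V_0}(0)$, the adversarial training error is at most $g_{V_0}(0)/g(0)+o_P(1)$. If $\deg\kappa>\ell$, this bound vanishes as $\lambda\to0$, for every labelling rule and every defence set. The machine then fits almost all training points robustly, while on test points it behaves as a polynomial of degree at most $\ell$.

\paragraph{Scope.}
We do not obtain convergence rates, and we do not treat non-analytic kernels or networks that learn their features. For non-ellipsoidal sets, \eqref{eq:wn} is free of the training data but remains high-dimensional. A scalar formula for $\ell_\infty$ attacks with $\ell\ge2$ is left open.

\newpage
\appendix
\part*{Supplementary Materials}

Appendix~\ref{app:main} proves Theorem~\ref{thm:main}. Appendix~\ref{app:bfm} deduces Theorem~\ref{thm:bfm} from it. Appendix~\ref{app:trade} proves the propositions of Section~\ref{sec:tradeoffs}.

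\section{HIGH-DIMENSIONAL ASYMPTOTICS}\label{app:main}

The proof has four stages.
\begin{description}
\item[Reduction] We minimise out the components of degree above $\ell$ (Section~\ref{app:reduce}).
\item[Freezing the attack] We show that, up to a small error, the attacker's damage is one of $e^{o(n)}$ functions (Section~\ref{app:damage}).
\item[Gaussian comparison] We solve the problem when the damage is fixed (Section~\ref{app:frozen}).
\item[Stability] We pass from optimal values to minimisers (Sections~\ref{app:convex} and~\ref{app:end}).
\end{description}

\subsection{Notations and Definitions}

Constants $c,C>0$ never depend on $d$. We write $\tilde g=g_{V_0}$ and $\mu=\mu_{K_t}$, and $\E_n$ for the average over the training set. We set $\cB_B=\{f\in\cP_\ell:\|f\|\le B\}$. By (A1), $\dim\cP_\ell\le Cn$ and $Q(f)\le C\|f\|^2$.

Each $g_V$ is positive, decreasing, strictly convex and $1$-Lipschitz. The infimum in \eqref{eq:Lambda} may therefore be restricted to $\|h\|\le\beta_+$, and Lagrange duality gives the second formula there. The first formula shows that $\Lambda$ is jointly convex, non-increasing in both arguments and $1$-Lipschitz in $\beta$. The second shows that it depends only on the law of $X$, and is $1$-Lipschitz for the Wasserstein distance $W_1$.

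Polynomials may take values in a Euclidean space of any finite dimension. If $U$ has degree at most $j$, then $\|\nabla U\|\le\sqrt j\|U\|$. Taylor's formula and hypercontractivity therefore give
\begin{equation}\label{eq:sup}
\Big\|\sup_{|\delta|\le R}|U(x+\delta)|\Big\|_{L^p}\le C_{p,j,R}\|U\|.
\end{equation}

A chaos of degree $j$ can be written $U=I_j(T)=\langle T,\mathrm{He}_j(x)\rangle/\sqrt{j!}$. The tensor $T$ has one value index and $j$ symmetric input indices, and $\|U\|=|T|$. Let $[T]_r$ be the operator norm of $T$ as a map from $r$ input indices to all the remaining indices. Put $\omega(U)=\max_{1\le r\le j}[T]_r$, with $\omega=0$ for constants. We call a bounded sequence of chaoses \emph{flat} if $\omega(U)\to0$. A scalar chaos $W$ is diffuse exactly when $\nabla W$ is flat.

Let $U=I_j(T)$ and $U'=I_{j'}(T')$, and let $M$ be a matrix of bounded operator norm. The product formula for chaoses \cite{np} reads
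\begin{equation}\label{eq:product}
\nabla U\,M\,\nabla U'^\top=\sum_{r=1}^{j\wedge j'}C_{j,j',r}\,I_{j+j'-2r}\big(\sym(T\otimes_rMT')\big),\qquad
|T\otimes_rMT'|\le C[T]_r|T'|.
\end{equation}
Here $\otimes_r$ contracts $r$ input indices, and $M$ acts on one of them.

\begin{lemma}\label{lem:flat}
(a) If $U$ is flat, then $\sup_{|\delta|\le R}\|\nabla U(x+\delta)\|_{\mathrm{op}}\to0$ in every $L^p$, $p<\infty$.

(b) Let $W$ be diffuse of degree $j$, and let $U$ be a polynomial of degree at most $j$ and bounded norm. Then $\nabla U\,M\,\nabla W$ minus its mean tends to zero in $L^2$. The mean is zero if $\deg U<j$.
\end{lemma}
\begin{proof}
For (a), use $\|\nabla U\|_{\mathrm{op}}^2\le|\nabla U\nabla U^\top|$ together with \eqref{eq:product} and \eqref{eq:sup}. For (b), apply \eqref{eq:product} to $W$ and to each chaos component of $U$. The terms with $r<j$ vanish in the limit, and a term with $r=j$ is a constant.
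\end{proof}

\begin{lemma}\label{lem:emp}
Let $\mathcal V\subset L^2$ have dimension $N$, and let $0<\gamma\le1$. There is a random variable $\varpi\ge0$ with $\E\varpi\le2\sqrt{N/n}$ such that
\[
\frac1n\sum_{i\in I}|U(x_i)|\le2(\sqrt\gamma+\varpi)\|U\|
\]
for all index sets with $|I|\le\gamma n$ and all vector-valued $U$ with coordinates in $\mathcal V$.
\end{lemma}
\begin{proof}
Let $T=1/(2\sqrt\gamma)$, and let $\varpi$ be the supremum of $(\E_n-\E)(|u|-T)_+$ over the unit ball of $\mathcal V$. Symmetrisation and contraction give the bound on $\E\varpi$. For a scalar $u$ in this ball, $|u|\le T+(|u|-T)_+$ and $\E(|u|-T)_+\le1/(4T)$. Hence $\frac1n\sum_I|u(x_i)|\le\sqrt\gamma+\varpi$. For vector-valued $U$, apply this to $G\cdot U$ and average over a standard Gaussian vector $G$. This costs a factor $\sqrt{\pi/2}<2$.
\end{proof}

We use the convex Gaussian min-max theorem in the following form.

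\begin{theorem}[\cite{toh,mm}]\label{thm:cgmt}
Let the matrix $G$ and the vectors $\xi,\zeta$ have independent standard Gaussian entries. Let $(w,v)$ and $s$ range over compact sets, and let $\psi(w,v,s)$ be continuous. Put
\[
F=\min_{w,v}\max_s\{s^\top Gw+\psi\},\qquad
F'=\min_{w,v}\max_s\{|w|\,s\cdot\xi-|s|\,\zeta\cdot w+\psi\}.
\]
Then $\PP(F<t)\le2\PP(F'\le t)$ for all $t$. If the sets are convex, and $\psi$ is convex in $(w,v)$ and concave in $s$, then also $\PP(F>t)\le2\PP(F'\ge t)$.
\end{theorem}

\subsection{Reformulation of the Problem}\label{app:reduce}

For $f\in\cP_\ell$ define the reduced risk
\[
\cR(f)=\E_n\tilde g(\mu(f))+\frac\lambda2Q(f).
\]

\begin{lemma}\label{lem:reduce}
The kernel space has a linear decomposition $f+f_>$, with $f\in\cP_\ell$, that has two properties.

(a) The convex function $\cL(f)=\min_{f_>}\cL_n(f+f_>)$ satisfies $\sup_{\cB_B}|\cL-\cR|\to0$ in probability, for every $B$.

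(b) For a test input $x$, $\sup_{|\delta|\le R}|\hat f_>(x+\delta)|\to0$ in probability.
\end{lemma}
\begin{proof}
\emph{Change of basis.} A function $\sum_j\langle T_j,x^{\otimes j}\rangle$, with $T_j$ symmetric, has squared kernel norm $\sum_jd^jc_j^{-1}|(\Sigma_x^{-1/2})^{\otimes j}T_j|^2$. Let $J=\min(\deg\kappa,2\ell+3)$, and rewrite the part of degree at most $J$ as $\sum_j\langle\bar T_j,\mathrm{He}_j(x)\rangle$. Then $\bar T_j-T_j$ is a fixed linear combination of the partial traces $\tr^rT_{j+2r}$ with $r\ge1$. Since $|\tr^rT|\le d^{r/2}|T|$, replacing $T_j$ by $\bar T_j$ changes the norm by a factor $1+O(d^{-1/2})$.

Put $\Psi_j(x)=\sqrt{c_j/d^j}\,(\Sigma_x^{1/2})^{\otimes j}\mathrm{He}_j(x)$ for $\ell<j\le J$. For $j>J$ use $x^{\otimes j}$ in place of $\mathrm{He}_j(x)$. Let $\Psi=(\Psi_j)_{j>\ell}$ and $f_>=\theta\cdot\Psi$, where $\theta$ is a sequence of symmetric tensors. Then
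\[
\tfrac1n\|f+f_>\|_\kappa^2=(1+o(1))\big(Q(f)+|\theta|^2/n+O(\|f\|^2/d)\big),
\]
and the last term is non-negative. By Lemma~\ref{lem:emp} and Taylor's formula, $\cL_n=O_P(1)$ uniformly on $\cB_B$. Only values $|\theta|^2=O_P(n)$ therefore matter in (a).

Write $c_>=\sum_{j>\ell}c_j$. We claim that
\begin{gather}
\sup_{|\theta|^2\le n}\E_n\sup_{|\delta|\le R}|f_>(x+\delta)-f_>(x)|=o_P(1),\label{eq:osc}\\
\sup_{s\in[-1,1]^n}\Big|\,\Big|\sum_is_i\Psi(x_i)\Big|^2-c_>|s|^2\Big|=o_P(n).\label{eq:gram}
\end{gather}
We prove these claims and (b) separately for each $j\le J$ and for the tail $j>J$. For (b), note that $\cL_n(\hat f)\le g(0)$ gives $|\hat\theta|^2\le Cn$.

\emph{Degrees $\ell<j\le J$.} The function $u=\theta_j\cdot\Psi_j$ has $\|u\|\le Cd^{-j/2}|\theta_j|\le C\sqrt{n/d^j}\to0$, so \eqref{eq:sup} gives (b). All its derivatives have coordinates in $\cP_{j-1}$. By Lemma~\ref{lem:emp}, its contribution to \eqref{eq:osc} has mean at most $C(1+\sqrt{d^{j-1}/n})\sqrt{n/d^j}\to0$.

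For the diagonal terms of \eqref{eq:gram}, we have $\|\mathrm{He}_j(x)-x^{\otimes j}\|=O(d^{(j-1)/2})$, so $|\Psi_j(x)|^2\to c_j$ in $L^1$. The off-diagonal sum is four times the average, over all $I\subset\{1,\dots,n\}$, of
\[
\sum_{i'\notin I}s_{i'}u_s(x_{i'}),\qquad u_s=\Big(\sum_{i\in I}s_i\Psi_j(x_i)\Big)\cdot\Psi_j .
\]
Given $(x_i)_{i\in I}$, the functions $u_s$ lie in a fixed space of dimension at most $n$. By Lemma~\ref{lem:emp}, the supremum over $s$ of the absolute value of this sum has mean at most $Cn\,\E\sup_s\|u_s\|$. A second application of the lemma gives
\[
\E\sup_s\|u_s\|\le Cd^{-j/2}\,\E\sup_{|\theta_j|\le1}\sum_i|\theta_j\cdot\Psi_j(x_i)|\le C\frac n{d^j}\Big(1+\sqrt{d^j/n}\Big)\to0 .
\]

\emph{The tail.} Take up to $d^{\ell+1}$ independent inputs. With high probability, for all $i,i'$ and all $|\delta|,|\delta'|\le R$, the number $(x_i+\delta)^\top\Sigma_x(x_{i'}+\delta')/d$ is $1+o(1)$ if $i=i'$, and $O(\sqrt{\log d/d})$ otherwise. The matrix $\big(\Psi_{>J}(x_i+\delta_i)\cdot\Psi_{>J}(x_{i'}+\delta'_{i'})\big)_{i,i'}$ then has off-diagonal entries $O((\log d/d)^{\ell+2})$. It therefore equals $(\sum_{j>J}c_j)I+o(1)$ in operator norm, uniformly in the perturbations.

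Applied to the training inputs, this gives \eqref{eq:gram}. It also gives \eqref{eq:osc}, because the Gram matrix of the differences $\Psi_{>J}(x_i+\delta_i)-\Psi_{>J}(x_i)$ is $o(1)$. Applied to $d^{\ell+1}$ test inputs, it bounds the average of $\sup_\delta|\hat f_{>J}(x_i+\delta)|^2$ by $Cn/d^{\ell+1}\to0$. This gives (b) by exchangeability.

\emph{Conclusion.} By \eqref{eq:osc} we may replace the $i$-th margin of $f+f_>$ by $\mu_i+y_if_>(x_i)$, where $\mu_i=\mu(f;x_i,y_i)$. Fenchel duality gives
\begin{multline*}
\min_\theta\Big\{\frac1n\sum_ig\big(\mu_i+y_i\theta\cdot\Psi(x_i)\big)+\frac{\lambda|\theta|^2}{2n}\Big\}\\
=\max_{s\in[0,1]^n}\Big\{\frac1n\sum_i\big(-s_i\mu_i-g^*(-s_i)\big)-\frac1{2\lambda n}\Big|\sum_is_iy_i\Psi(x_i)\Big|^2\Big\}.
\end{multline*}
By \eqref{eq:gram} the last term is $V_0|s|^2/2n+o_P(1)$. The maximum then separates over $i$ and equals $\frac1n\sum_i\tilde g(\mu_i)+o_P(1)$, uniformly in $f$.
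\end{proof}

\subsection{The Damage Has Low Complexity}\label{app:damage}

For $f\in\cP_\ell$ define the \emph{damage} $D_f(x,y)=\mu(f;x,y)-yf(x)$. Taylor's formula gives
\begin{equation}\label{eq:damage}
D_f(x,y)=\Theta_y(U_f(x)),\qquad U_f=(\nabla f,\dots,\nabla^\ell f),\qquad
\Theta_y(U)=\min_{\delta\in K_t}y\sum_{r=1}^\ell\frac{\langle U_r,\delta^{\otimes r}\rangle}{r!}.
\end{equation}
The function $\Theta_y$ is concave and $e^R$-Lipschitz, and it vanishes at $0$. The polynomial $U_f$ is linear in $f$, has degree at most $\ell-1$, and satisfies $\|U_f\|\le C\|f\|$. It still has order $d^\ell$ parameters. The next result shows that a Lipschitz function of it needs far fewer.

\begin{proposition}\label{prop:structure}
For every $j\ge0$ and $\eta>0$ there is an integer $m$, independent of all dimensions, with the following property. Let $U$ be a vector-valued polynomial of degree at most $j$ with $\|U\|\le1$, and let $\Theta$ be a real $1$-Lipschitz function with $\Theta(0)=0$. Then there are scalar $u_1,\dots,u_m\in\cP_j$ of norm at most one, and an $m$-Lipschitz function $\theta:\RR^m\to\RR$ with $\theta(0)=0$, such that
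\[
\E|\Theta(U)-\theta(u_1,\dots,u_m)|\le\eta .
\]
\end{proposition}
\begin{proof}
Suppose not, and choose a counterexample for each $m$. In this proof, limits and flatness refer to a fixed free ultrafilter on the index $m$.

\emph{Step 1: decomposition.} We claim that every bounded sequence $U$ of degree at most $j$ is, in the limit, arbitrarily close in $L^2$ to a finite sum $\sum_{i\le N}u_iU_i$. Here $N$ is fixed, the $u_i$ are scalar polynomials of bounded norm, the $U_i$ are flat chaoses, and $\deg u_i+\deg U_i\le j$.

We use induction on $j$. Constants are flat, which settles $j=0$. For $j\ge1$ it suffices to treat $U=I_j(T)$. Bounded sequences of tensors with the shape of $T$, modulo null sequences, form a Hilbert space, their ultraproduct. Call a sequence \emph{split} if it equals $\sym(s\otimes T')$, where $s$ has $r\ge1$ input indices, $T'$ has the value index and $j-r$ input indices, and both are bounded.

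Project $T$ on the closed span of the split sequences. The remainder is orthogonal to every split sequence. It is therefore flat, because $[\,\cdot\,]_r$ is the largest inner product with a tensor $s\otimes T'$ of unit norm. The projection is arbitrarily close to a finite sum of split sequences.

By the product formula, $I_j(\sym(s\otimes T'))$ is a constant times $I_r(\sym s)\,I_{j-r}(\sym T')$, plus a polynomial of bounded norm and degree less than $j$. Apply the induction hypothesis to that polynomial and to $I_{j-r}(\sym T')$. By hypercontractivity, multiplication by $I_r(\sym s)$ increases the approximation error by at most a bounded factor. This proves the claim.

\emph{Step 2: concentration.} Take such a sum within $\eta/2$ of $U$. For $z\in\RR^N$ put
\[
X_z(x)=\Theta\Big(\sum_iz_iU_i(x)\Big),\qquad\theta(z)=\E X_z .
\]
We have $|\nabla X_z|\le\sum_i|z_i|\,\|\nabla U_i\|_{\mathrm{op}}$. The Gaussian Poincar\'e inequality and Lemma~\ref{lem:flat}(a) give $\|X_z-\theta(z)\|\to0$ for each fixed $z$.

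As functions of $z$, both $X_z(x)$ and $\theta(z)$ vanish at $0$. They are Lipschitz, with constants $L(x)=(\sum_i|U_i(x)|^2)^{1/2}$ and $\E L\le C$ respectively. A finite net therefore gives $\E\sup_{|z|\le b}|X_z-\theta(z)|\to0$ for each fixed $b$. With $u=(u_1,\dots,u_N)$, the event $|u(x)|>b$ contributes at most $\E[(L+\E L)|u|^2]/b\le C/b$ to $\E|X_{u(x)}(x)-\theta(u(x))|$. This expectation thus tends to zero, and $\lim\E|\Theta(U)-\theta(u)|\le\eta/2$. After rescaling the $u_i$ and adding zero coordinates, this contradicts the choice of the counterexamples for large $m$.
\end{proof}

\begin{lemma}\label{lem:damage}
Fix $B$.

(a) For every $\eta>0$ there is a set $\mathcal N\subset\cB_B$, with $\log|\mathcal N|\le C_\eta d^{\ell-1}$, such that each $f\in\cB_B$ satisfies $\E|D_f-D_{f'}|\le\eta$ for some $f'\in\mathcal N$.

(b) For every $\epsilon>0$ there is $\eta\in(0,\epsilon)$ such that, with probability tending to one, for all $f,f'\in\cB_B$,
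\[
\E(D_f-D_{f'})_+\le\eta\quad\Longrightarrow\quad\E_n(D_f-D_{f'})_+\le\epsilon .
\]
\end{lemma}
\begin{proof}
(a) Apply Proposition~\ref{prop:structure} to \eqref{eq:damage}, for each value of $y$. The $u_i$ can be moved to a net of the unit ball of $\cP_{\ell-1}$, whose logarithmic size is $O(d^{\ell-1})$. By the Arzel\`a--Ascoli theorem, the functions $\theta$ have a finite net for the norm $\sup_z|\theta(z)|/(1+|z|^2)$. This gives an $L^1$ cover of $\{D_f\}$ by balls of radius $\eta/2$. Choose one $f'$ for each ball that meets the class.

(b) Take a $\gamma$-net inside the set of pairs $(f,f')$ that satisfy the hypothesis. It has at most $e^{C_\gamma n}$ elements, where $C_\gamma$ does not depend on $\eta$. For each pair, $\PP(D_f-D_{f'}>\sqrt\eta)\le\sqrt\eta$. This event therefore occurs at more than $\gamma n$ samples with probability at most $2^n\eta^{\gamma n/2}$. If $\eta$ is small enough given $\gamma$, a union bound excludes this for the whole net.

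Now apply Lemma~\ref{lem:emp} with $\mathcal V=\cP_{\ell-1}$, whose dimension is $o(n)$. By \eqref{eq:damage}, with high probability the exceptional samples contribute at most $C\sqrt\gamma$, and passing to the net costs at most $C\gamma$. Hence $\E_n(D_f-D_{f'})_+\le\sqrt\eta+C\sqrt\gamma$. Choose $\gamma$ first and then $\eta$.
\end{proof}

\subsection{Gaussian Comparison with a Frozen Attack}\label{app:frozen}

We first remove the directions of $\cH_\ell$ that are non-Gaussian or that interact with the label.

Write $\E[y\mid x]=\sum_jI_j(Y_j)$. The quadratic form $I_\ell(T)\mapsto\sum_{j\ge\ell}|Y_j\otimes_\ell T|^2$ on $\cH_\ell$ has trace at most $\sum_j|Y_j|^2\le1$. Let $S$ be the span of its top $\lceil\sqrt d\rceil$ eigenvectors. Then
\begin{equation}\label{eq:S}
|Y_j\otimes_\ell T|\le d^{-1/4}|T|\qquad\text{for all }j\ge\ell\text{ and all }I_\ell(T)\perp S .
\end{equation}

Let $\mathcal Z$ consist of the functions $I_\ell(\sym(s\otimes s'))$, where $1\le r<\ell$ and $s,s'$ range over $1/4$-nets of the unit spheres of $(\RR^d)^{\otimes r}$ and $(\RR^d)^{\otimes(\ell-r)}$. Its elements have norm at most one, and
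\begin{equation}\label{eq:Z}
|\mathcal Z|\le e^{Cd^{\ell-1}},\qquad \omega(\nabla w)\le C\max_{u\in\mathcal Z}|\langle w,u\rangle|\quad(w\in\cH_\ell).
\end{equation}
For $\ell=1$ the set is empty and the maximum is zero. For $b\in\cB_B$ define the convex set
\[
\cC_b=\big\{w\in\cH_\ell:\ \|w\|\le B,\ w\perp b,\ w\perp S,\ |\langle w,u\rangle|\le d^{-1/4}\text{ for all }u\in\mathcal Z\big\}.
\]

\begin{lemma}\label{lem:cells}
There is a set $\mathcal M\subset\cB_B$ of size $e^{o(n)}$ such that every $f\in\cB_B$ is within $1/d$ of some $b+w$, with $b\in\mathcal M$ and $w\in\cC_b$.
\end{lemma}
\begin{proof}
Start from $E=\cP_{\ell-1}+S$, and let $w$ be the projection of $f$ on $E^\perp$. While some $u\in\mathcal Z$ has $|\langle w,u\rangle|>d^{-1/4}$, add $u$ to $E$ and update $w$. Each step lowers $\|w\|^2$ by at least $d^{-1/2}$, so there are at most $B^2\sqrt d$ steps. At most $\exp(Cd^{\ell-1/2})$ spaces $E$ can arise, each of dimension at most $Cd^{\ell-1/2}$. Let $\mathcal M$ be the union of $1/d$-nets of their balls of radius $B$.
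\end{proof}

Fix $b\in\cB_B$ and $f'\in\cB_{2B}$, and put $X=yb(x)+D_{f'}(x,y)$. The next two statements are proved for arbitrary sequences of choices, so they hold uniformly over these choices.

\begin{lemma}\label{lem:clt}
Let $N$ be fixed, let $w_1,\dots,w_N\in\cC_b$, and let $G$ be an independent standard Gaussian vector in $\cH_\ell$. The $W_1$ distance between the laws of
\[
\big(X,yw_1(x),\dots,yw_N(x)\big)\qquad\text{and}\qquad\big(X,\langle G,w_1\rangle,\dots,\langle G,w_N\rangle\big)
\]
tends to zero.
\end{lemma}
\begin{proof}
Let $W$ be a fixed linear combination of the $w_i$. Let $H$ be a fixed linear combination of $b$, $D_{f'}(\cdot,1)$ and $D_{f'}(\cdot,-1)$. Let $\pi$ be either the constant $1$ or $\E[y\mid x]$. We show that $\varphi(t)=\E[\pi e^{\mathrm i(tW+H)}]$ satisfies
\begin{equation}\label{eq:cf}
\varphi(1)=e^{-\|W\|^2/2}\varphi(0)+o(1).
\end{equation}
For $t\in[0,1]$ the gradient of $e^{\mathrm i(tW+H)}$ is bounded in $L^2$. Its component of degree above $J$ therefore has norm $O(J^{-1/2})$. It suffices to prove \eqref{eq:cf} with $\pi$ replaced by its projection on $\cP_J$, for each fixed $J$.

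By \eqref{eq:Z}, $W$ is diffuse. Lemma~\ref{lem:flat}(b) and $W\perp b$ show that
\[
|\nabla W|^2-\ell\|W\|^2,\qquad\nabla b\cdot\nabla W,\qquad\nabla U_{f'}\nabla W
\]
tend to zero in $L^2$. By \eqref{eq:damage}, $|\nabla D_{f'}\cdot\nabla W|\le C|\nabla U_{f'}\nabla W|$ almost everywhere, so $\nabla H\cdot\nabla W\to0$ as well. Also $\nabla\pi\cdot\nabla W\to0$, by \eqref{eq:product} and \eqref{eq:S}. Gaussian integration by parts now gives, uniformly in $t\in[0,1]$,
\[
\varphi'(t)=\frac{\mathrm i}{\ell}\,\E\Big[\nabla W\cdot\nabla\big(\pi e^{\mathrm i(tW+H)}\big)\Big]=-t\|W\|^2\varphi(t)+o(1),
\]
which proves \eqref{eq:cf}.

In every subsequential limit, $(w_i(x))_i$ is therefore a centred Gaussian vector independent of $(y,X)$. Multiplying it by $y$ does not change the joint law. Second moments are bounded, so the convergence holds in $W_1$.
\end{proof}

For a non-empty compact set $\cC\subset\cC_b$ define
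\begin{align*}
\Femp&=\min_{w\in\cC}\Big\{\E_n\tilde g\big(X+yw(x)\big)+\frac\lambda2Q(b+w)\Big\},\\
\Fwn&=\min_{w\in\cC}\Big\{\Lambda\big(X+yw(x);\beta(w)\big)+\frac\lambda2Q(b+w)\Big\}.
\end{align*}
As a function of $\zeta$, $\Fwn$ is $B/\sqrt n$-Lipschitz, so it concentrates around its mean.

\begin{proposition}\label{prop:frozen}
For every $\epsilon>0$ there is $c>0$ such that $\PP(\Femp\le\E\Fwn-\epsilon)\le e^{-cn}$ for large $d$. If $\cC$ is convex, then $\Femp-\E\Fwn\to0$ in probability.
\end{proposition}
\begin{proof}
Let $F_G$ be obtained from $\Femp$ by replacing each $y_iw(x_i)$ by $\langle G_i,w\rangle$, where the $G_i$ are independent standard Gaussian vectors. Let $G$ be the matrix with rows $G_i$. A superscript $T\in(0,\infty]$ indicates that $\tilde g$ is replaced by $\min(\tilde g,T)$.

\emph{Step 1: $\E\Femp^T-\E F_G^T\to0$ for each $T\le\infty$.} Both objectives have Lipschitz constants in $w$ with bounded mean, by Lemma~\ref{lem:emp} and $\E\|G\|_{\mathrm{op}}^2\le Cn$. At an arbitrarily small cost we may thus replace $\cC$ by a net of size $e^{C'n}$. At a further cost $C'/\gamma$, we replace the minimum by $-(n\gamma)^{-1}\log\sum_w\exp(-n\gamma\,\mathrm{objective})$, where $\gamma$ is large and fixed.

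Now exchange the samples one at a time. Let $\langle\cdot\rangle_i$ be the Gibbs average defined by all samples but the $i$-th. Let $L(w)$ be the loss of sample $i$, in either version, and let $Y=\langle e^{-\gamma L}\rangle_i\in(0,1]$. The $i$-th exchange costs $(n\gamma)^{-1}$ times the difference between the two values of $\E\log Y$.

The $N$-th moment of $Y$ is an average of $\E\exp(-\gamma\sum_{r\le N}L(w_r))$ over $w_1,\dots,w_N$ independent of sample $i$. By Lemma~\ref{lem:clt}, each moment agrees in the two versions up to $o(1)$, uniformly in $i$. By Jensen's inequality $0\le-\log Y\le\gamma\langle L\rangle_i$, which is bounded in $L^2$. Truncating the logarithm and approximating it by polynomials shows that the two values of $\E\log Y$ differ by $o(1)$. Summing over $i$ finishes the step.

\emph{Step 2: the Gaussian problem.} Since $\tilde g$ is $1$-Lipschitz,
\[
F_G=\min_{w\in\cC,\,v\in\RR^n}\ \max_{|s|\le n^{-1/2}}\Big\{s\cdot(Gw-v)+\frac1n\sum_i\tilde g(X_i+v_i)+\frac\lambda2Q(b+w)\Big\}.
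\]
Apply Theorem~\ref{thm:cgmt} conditionally on the $X_i$, with $v$ in a ball whose radius then tends to infinity. In the auxiliary problem put $h=v-\|w\|\xi$. The maximum over $s$ is $(|h|/\sqrt n-\beta(w))_+$. By \eqref{eq:Lambda}, the auxiliary value is $\Fwn$ with the law of $X+yw(x)$ replaced by the empirical law of the numbers $X_i+\|w\|\xi_i$.

These two laws are $o_P(1)$ apart in $W_1$, uniformly in $w$. This follows from Lemma~\ref{lem:clt} and from the convergence of empirical laws on $\RR$ with bounded second moments, using a finite net for the scalar $\|w\|$. Hence $F_G\ge\E\Fwn-o_P(1)$, and the reverse inequality also holds if $\cC$ is convex. Since $F_G$ is bounded in $L^2$, the same statements hold for $\E F_G$.

\emph{Step 3: concentration.} The bound $(\tilde g(t)-T)_+\le C(1+t^2)/T$ gives $\E F_G^T\ge\E F_G-C/T$. For a large fixed $T$ and large $d$ we therefore have $\E\Femp^T\ge\E\Fwn-\epsilon/2$. Changing one sample changes $\Femp^T$ by at most $T/n$. McDiarmid's inequality and $\Femp\ge\Femp^T$ give the first claim.

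If $\cC$ is convex, Steps 1 and 2 with $T=\infty$ give $\E\Femp\le\E\Fwn+o(1)$. The first claim gives $\E(\E\Fwn-\Femp)_+\to0$. Together these prove the second claim.
\end{proof}

\subsection{Uniform Convexity of the White-Noise Risk}\label{app:convex}

The penalty $Q$ does not control degrees below $\ell$, so convexity has to come from the loss. We need to know that the attacker cannot make two different polynomials agree near most inputs. The proof uses the rotation argument for Gaussian Bernstein inequalities \cite{ei}.

\begin{lemma}\label{lem:cancel}
There is $c=c(\ell,R)>0$ such that $\PP\big(\inf_{|\delta|\le R}|u(x+\delta)|\ge\|u\|/4\big)\ge c$ for all $u\in\cP_\ell$.
\end{lemma}
\begin{proof}
Let $p\ge2$, let $G_1,G_2,\dots$ be independent copies of $x$, and let $\gamma_p$ be the $L^p$ norm of a standard Gaussian variable. The map $t\mapsto u(x\cos t+G_1\sin t)$ is an $L^p$-valued trigonometric polynomial of degree at most $\ell$, with constant norm. Bernstein's inequality gives $\|\nabla u(x)\cdot G_1\|_{L^p}\le\ell\|u\|_{L^p}$. Iterating,
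\[
\gamma_p\,\|\nabla^ru\|_{L^p}\le\big\|\nabla^ru(x)[G_1,\dots,G_r]\big\|_{L^p}\le\ell^r\|u\|_{L^p}.
\]
For the first inequality, integrate exactly over $G_1$, and bound the $L^p$ norm in $G_2,\dots,G_r$ from below by the $L^2$ norm.

By Taylor's formula, $\sup_{|\delta|\le R}|u(x+\delta)-u(x)|$ has $L^p$ norm at most $e^{R\ell}\|u\|_{L^p}/\gamma_p$. Fix $p$ with $\gamma_p\ge2e^{R\ell}$. Then $Y=\inf_{|\delta|\le R}|u(x+\delta)|$ satisfies $\|Y\|_{L^p}\ge\|u\|/2$. Hypercontractivity gives $\|Y\|_{L^{2p}}\le C\|u\|$. Apply the Paley--Zygmund inequality to $Y^p$.
\end{proof}

Let $\Omega$ be the event $\|\zeta\|^2\le2\dim\cH_\ell$. Its probability tends to one, and on it $\beta(f)^2\le CQ(f)$ for all $f$.

\begin{lemma}\label{lem:convex}
On $\Omega$ the following hold, with constants independent of $\zeta$.

(a) $\cW_\zeta(f)\ge c\|f\|-C$.

(b) For all $B,\eta>0$ there is $c>0$ such that, if $f,f'\in\cB_B$ and $\|f-f'\|\ge\eta$, then
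\[
\tfrac12\cW_\zeta(f)+\tfrac12\cW_\zeta(f')-\cW_\zeta(\bar f)\ge c,\qquad\bar f=\tfrac12(f+f').
\]
\end{lemma}
\begin{proof}
(a) Since $0\in K_t$, we have $\cW_\zeta(f)\ge\E\tilde g(yf(x))-|\beta(f)|+\frac\lambda2Q(f)$. The sum of the last two terms is bounded below, and $\tilde g(t)\ge c\,t_--C$. Moreover $\E(yf(x))_-\ge\E[|f(x)|\min_y\PP(y\mid x)]$. The Carbery--Wright inequality \cite{cw} states that $\PP(|f|\le s\|f\|)\le C\ell s^{1/\ell}$ for $f\neq0$. Together with (A2), it bounds the last expectation below by $c\|f\|$.

(b) Let $\Gamma$ be the left side, and let $e=|\beta(f)-\beta(f')|$. The $\Lambda$ term of $\cW_\zeta$ is convex, because $\mu$ is concave in $f$. Hence $\Gamma\ge\frac\lambda8Q(f-f')\ge ce^2$. It remains to show that $\Gamma\ge c_1-e$ for some $c_1>0$. At a cost of at most $e$, we use the common value $\beta=\beta(\bar f)$ in all three $\Lambda$ terms.

By Jensen's inequality, the supremum in \eqref{eq:Lambda} for $X=\mu(\bar f)$ is at least $\tilde g(\E X+\beta_+)\ge c$. On the other hand, $\E g_{V_0+V}(X)\to0$ as $V\to\infty$, uniformly over $\|X\|\le C$. The supremum may therefore be restricted to $V\le C$. It thus suffices to bound
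\[
\E\Big[\tfrac12g_V(\mu(f))+\tfrac12g_V(\mu(f'))-g_V(\mu(\bar f))\Big]
\]
from below, uniformly for $V$ in a bounded interval.

Let $\delta$ attain the minimum in $\mu(\bar f)$, and put $s=yf(x+\delta)$ and $s'=yf'(x+\delta)$. The integrand is at least
\[
\tfrac12g_V(s)+\tfrac12g_V(s')-g_V\big(\tfrac{s+s'}2\big)\ge0 .
\]
By Lemma~\ref{lem:cancel} and \eqref{eq:sup}, with probability at least $c$ we have $|s-s'|\ge\eta/4$ and $|s|,|s'|\le C$. On this compact set of $(V,s,s')$ the last expression is continuous and strictly positive, hence bounded below.
\end{proof}

The same proof, with constants depending on $\zeta$, shows that $f_\zeta$ exists and is unique for every $\zeta$.

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:end}

\emph{Comparison of values.} We claim that for every $B$, and every sequence of deterministic non-empty closed sets $\cS\subset\cB_B$,
\begin{align}
\min_{\cS}\cR&\ge\E\min_{\cS}\cW_\zeta-o_P(1),\label{eq:lower}\\
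\min_{\cB_{2B}}\cR&\le\E\min_{\cB_B}\cW_\zeta+o_P(1).\label{eq:upper}
\end{align}
Fix $\epsilon>0$. Take $\eta$ and then $\mathcal N$ from Lemma~\ref{lem:damage}, for the radius $2B$. Take $\mathcal M$ from Lemma~\ref{lem:cells}. There are $e^{o(n)}$ pairs $(b,f')\in\mathcal M\times\mathcal N$. On bounded sets, $\cR$ and $\cW_\zeta$ have Lipschitz constants with bounded mean, so displacements of size $1/d$ are negligible. Empty sets $\cC$ are discarded below.

For \eqref{eq:lower}, attach to each pair the set
\[
\cC=\{w\in\cC_b:\ \operatorname{dist}(b+w,\cS)\le1/d,\ \E|D_{b+w}-D_{f'}|\le\eta\}.
\]
The sets $b+\cC$ cover $\cS$ up to distance $1/d$. By Lemma~\ref{lem:damage}(b), with high probability $\cR\ge\Femp-\epsilon$ on each of them. By Proposition~\ref{prop:frozen} and a union bound, with high probability $\Femp\ge\E\Fwn-\epsilon$ for all pairs. Finally $\Fwn\ge\min_{b+\cC}\cW_\zeta-\eta-|\beta(b)|$, and $\E|\beta(b)|\le B/\sqrt n$. This proves \eqref{eq:lower}.

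For \eqref{eq:upper}, attach to each pair the set
\[
\cC=\{w\in\cC_b:\ \E(D_{f'}-D_{b+w})_+\le\eta\}.
\]
It is convex, because $D_f$ is concave in $f$. Every element of $\cB_B$ is within $1/d$ of some $b+w$ with $w\in\cC_b$ and $\E|D_{b+w}-D_{f'}|\le\eta$. Therefore
\[
\E\min_{\cB_B}\cW_\zeta\ge\E\min_{b,f'}\Fwn-\eta-\E\max_{b\in\mathcal M}|\beta(b)|-o(1).
\]
The variables $\Fwn-\E\Fwn$ and $\beta(b)$ are sub-Gaussian with variance proxy $B^2/n$, and there are $e^{o(n)}$ of them. Some deterministic pair thus has $\E\Fwn\le\E\min_{\cB_B}\cW_\zeta+\eta+o(1)$. For this pair, Lemma~\ref{lem:damage}(b) and the monotonicity of $\tilde g$ give $\min_{b+\cC}\cR\le\Femp+\epsilon$ with high probability. The convex case of Proposition~\ref{prop:frozen} gives \eqref{eq:upper}.

By Lemma~\ref{lem:reduce}(a), both bounds also hold with $\cL$ in place of $\cR$.

\emph{Localisation.} By Lemma~\ref{lem:convex}(a), there is a constant $B_0>0$ with $\|f_\zeta\|\le B_0$ on $\Omega$. For deterministic $\cS\subset\cB_{3B_0}$, the variable $\min_\cS\cW_\zeta$ is $3B_0/\sqrt n$-Lipschitz in $\zeta$, so it concentrates. Hence $\cW_\zeta(f_\zeta)=a_d+o_P(1)$, where $a_d=\E\min_{\cB_{B_0}}\cW_\zeta$. By \eqref{eq:upper}, $\min_{\cB_{2B_0}}\cL\le a_d+o_P(1)$.

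Suppose that $\cS\subset\cB_{3B_0}$ satisfies $\PP(\operatorname{dist}(f_\zeta,\cS)\ge\eta)\ge\eta$ for a fixed $\eta>0$. By Lemma~\ref{lem:convex}(b), $\min_\cS\cW_\zeta\ge\cW_\zeta(f_\zeta)+2c$ with probability at least $\eta-o(1)$. Both sides concentrate, so \eqref{eq:lower} gives
\begin{equation}\label{eq:gap}
\min_\cS\cL\ge a_d+c\qquad\text{with probability tending to one.}
\end{equation}
Take for $\cS$ the sphere of radius $3B_0$. Since $\cL$ is convex, its minimiser $\hat f_\le=\hat f-\hat f_>$ lies in $\cB_{3B_0}$ with high probability. Then \eqref{eq:lower} with $\cS=\cB_{3B_0}$ gives $\cL_n(\hat f)=a_d+o_P(1)$.

\emph{Coupling.} Let $\mathcal T$ be any sequence of closed sets with $\PP(f_\zeta\in\mathcal T)\ge\eta$. Apply \eqref{eq:gap} to $\cS=\{f\in\cB_{3B_0}:\operatorname{dist}(f,\mathcal T)\ge\eta\}$, when this set is non-empty. We obtain $\PP(\operatorname{dist}(\hat f_\le,\mathcal T)<\eta)\to1$. The sequence was arbitrary, so for large $d$ and all closed $\mathcal T$,
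\[
\PP(f_\zeta\in\mathcal T)\le\PP\big(\operatorname{dist}(\hat f_\le,\mathcal T)<\eta\big)+\eta .
\]
Strassen's theorem turns this inequality into a coupling with $\PP(\|\hat f_\le-f_\zeta\|>\eta)\le\eta$. Let $\eta\to0$ slowly with $d$. Equation~\eqref{eq:sup} and Lemma~\ref{lem:reduce}(b) then give the uniform approximation on the attack ball. The bounds on $\Eadv$ follow by Markov's inequality. \qed

\section{THE BLOCK FEATURE LIMIT}\label{app:bfm}

We prove Theorem~\ref{thm:bfm}. Let $\Pi_a$ be the projection on $\cH_a$, and put $Z'_a=\Pi_a\zeta/\|\Pi_a\zeta\|$ for $|a|=\ell$. Since $\dim\cH_a\sim\bar\phi_ad^\ell/\ell!$, we have in probability
\[
\|\Pi_a\zeta\|^2/n\to\bar\phi_a/\alpha,\qquad\langle Z'_a,Z_a\rangle\to0,\qquad\omega(\nabla Z'_a)\to0 .
\]
The last limit follows from \eqref{eq:Z}, concentration on the sphere and a union bound. It suffices to treat a deterministic sequence $\zeta$ in $\Omega$ with these three properties. Let $Z=(Z_i)$ list all the $Z_a$, of every degree, together with the $Z'_a$. Note that
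\begin{equation}\label{eq:Qb}
Q(f)=\frac{d^\ell}{\ell!\,n\,c_\ell}\sum_{|a|=\ell}\frac{\|\Pi_af\|^2}{\bar\psi_a},\qquad
\beta(f)=\sum_{|a|=\ell}\frac{\|\Pi_a\zeta\|}{\sqrt n}\langle f,Z'_a\rangle .
\end{equation}

\subsection{Geometry of the Features}

Let $M$ equal $M_j$ times the identity on block $j$. The operator $L_M=x\cdot M\nabla-\tr(M\nabla^2)$ acts on $\cH_a$ as the scalar $M_a=\sum_ja_jM_j$, and $\E[\nabla u^\top M\nabla u']=\langle L_Mu,u'\rangle$. Lemma~\ref{lem:flat}(b), with the feature of larger degree in the role of $W$, gives
\begin{equation}\label{eq:gamma}
\nabla Z_i^\top M\nabla Z_{i'}\to M_{a(i)}\mathbf 1\{i=i'\}\qquad\text{in }L^2 .
\end{equation}
By hypercontractivity the convergence holds in every $L^p$ with $p<\infty$. We draw three consequences.

(i) Every finite set of features converges in law and in moments to a standard Gaussian vector. This is the theorem of Peccati and Tudor \cite{np}: chaoses with converging covariances, each asymptotically Gaussian, are asymptotically jointly Gaussian.

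(ii) Each $h_\nu(Z)$ is within $o(1)$ of $\cH_{a(\nu)}$ in $L^2$. Indeed, the chain rule and \eqref{eq:gamma} give $L_Mh_\nu(Z)=M_{a(\nu)}h_\nu(Z)+o(1)$. Apply this with $M$ equal to the projection on each block; these operators $L_M$ have integer spectrum.

(iii) Restrict $Z$ to the features of degree at most $\ell$. The set $\{Z(x+\delta)-Z(x):\delta\in K_t\}$ converges in probability to $\cE_t$ in Hausdorff distance, and likewise for $K_g$ and $\cE_g$. Indeed, by Lemma~\ref{lem:flat}(a) the Hessians vanish uniformly on the attack ball, so this set is $\nabla Z(x)K_t+o_P(1)$. With $M=\Sigma_x^{-1}\Sigma_\delta$, the set $\nabla Z(x)K_t$ is the ellipsoid of matrix $\varepsilon_t^2\,\nabla ZM\nabla Z^\top$. Now use \eqref{eq:gamma} and $M_a=\bar\Delta_a$.

For $p\in\mathcal V_\ell$ we have $p(Z)\in\cP_\ell$. By (i) and (iii), its margins converge in law to those of $p$, and they are bounded in $L^2$. By (i), (ii) and \eqref{eq:Qb}, its values of $Q$ and $\beta$ converge to those in \eqref{eq:limit}. Therefore
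\begin{equation}\label{eq:recovery}
\cW_\zeta(p(Z))\to\cW_\infty(p).
\end{equation}

\subsection{No Other Polynomial Does Better}

Let $f=f_\zeta$, which is bounded in $L^2$. Pass to a subsequence along which $(Z,y,f(x),\mu(f))$ converges in finite-dimensional distributions to $(z,y,F,X)$. Here $z$ also contains the features of degree above $\ell$.

Put $p(z)=\E[F\mid z]$. Its Hermite coefficients are $\lim\langle f,h_\nu(Z)\rangle$. By (ii) they vanish when $|a(\nu)|>\ell$, so $p\in\mathcal V_\ell$. Bessel's inequality gives $\liminf\|\Pi_af\|\ge\|p_a\|$, and $\beta(f)$ converges to the second argument of $\Lambda$ in \eqref{eq:limit}. We now show that
\begin{equation}\label{eq:jensen}
\E[X\mid z,y]\le\min_{v\in\cE_t}y\,p(z+v).
\end{equation}

The idea is to realise each translation of the features by an attack on the input. Let $v$ be zero or an interior point of $\cE_t$, extended by zeros on the features of high degree. With $M=\Sigma_x^{-1}\Sigma_\delta$, put
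\[
H=\sum_i\frac{v_iZ_i}{\bar\Delta_{a(i)}},\qquad f_s(x)=f\big(x+sM\nabla H(x)\big),\quad0\le s\le1 .
\]
Then $L_MH=v\cdot Z$, and \eqref{eq:gamma} gives $\nabla Z_i^\top M\nabla H\to v_i$. It also shows that $M\nabla H(x)\in K_t$ with probability tending to one. On that event $\mu(f)\le yf_1(x)$.

By Taylor's formula and hypercontractivity, $f_s$ and $(\nabla f)(x+sM\nabla H)$ are bounded in every $L^p$. Since $\|\nabla^2H\|_{\mathrm{op}}\to0$, the chain rule gives $\partial_sf_s=\nabla f_s\cdot M\nabla H+o(1)$ in $L^2$, uniformly in $s$.

Let $\chi$ be a smooth compactly supported function of finitely many features, including all those of degree at most $\ell$. Put $\chi_s(z)=\chi(z-sv)\,e^{sv\cdot z-s^2|v|^2/2}$, so that $\partial_s\chi_s=(v\cdot z-v\cdot\nabla)\chi_s$. Gaussian integration by parts gives
\[
\E\big[\partial_sf_s\,\chi_{1-s}(Z)\big]=\E\Big[f_s\,\big((v\cdot z-v\cdot\nabla)\chi_{1-s}\big)(Z)\Big]+o(1).
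\]
The derivative of $\E[f_s\chi_{1-s}(Z)]$ is therefore $o(1)$, uniformly in $s$. Hence
\[
\E[f_1\chi(Z)]=\E[f\chi_1(Z)]+o(1)\to\E[p(z)\chi_1(z)]=\E[p(z+v)\chi(z)].
\]

Since $f_1$ is bounded in $L^2$, this limit extends to all bounded continuous functions $\chi$ of finitely many features. Truncating the series in \eqref{eq:teacher} extends it to $\chi(Z)\mathbf 1\{y=\pm1\}$, because $\PP(y\mid x)$ is a Lipschitz function of that series. Taking $\chi\ge0$ gives $\E[X\mid z,y]\le y\,p(z+v)$ almost surely. A countable dense set of vectors $v$ gives \eqref{eq:jensen}.

Each $g_V$ is convex and decreasing. Jensen's inequality, \eqref{eq:jensen} and the second formula in \eqref{eq:Lambda} now give $\liminf\cW_\zeta(f_\zeta)\ge\cW_\infty(p)$ along the subsequence. Comparing with \eqref{eq:recovery} shows that $p$ minimises $\cW_\infty$. Every subsequence has a further subsequence of this kind, so $\cW_\zeta(f_\zeta)\to\min\cW_\infty$.

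Let $p_*$ be any minimiser of $\cW_\infty$. By \eqref{eq:recovery} and Lemma~\ref{lem:convex}(b), $\|f_\zeta-p_*(Z)\|\to0$. By (i), the minimiser is therefore unique. By \eqref{eq:sup}, (i) and (iii), the test margins of $f_\zeta$ converge in law to those of $p_*$. Theorem~\ref{thm:main} completes the proof. \qed

\section{ERROR METRICS AND TRADE-OFFS}\label{app:trade}

\subsection{Proof of Proposition~\ref{prop:linear}}

\emph{Linearity.} The pairs $(z,y)$ and $(-z,-y)$ have the same law, so $\cW_\infty$ is invariant under $p(z)\mapsto-p(-z)$. By uniqueness, $p_*$ is odd. For $\ell\le2$ the elements of $\mathcal V_\ell$ have ordinary degree at most two, so $p_*$ is linear.

For linear $p$, the training and test margins are $yp(z)-\varepsilon_t\sqrt P$ and $yp(z)-\varepsilon_g\sqrt A$. The variable $yp(z)/\sqrt q$ has the density integrated in \eqref{eq:errors}. This gives both error formulas.

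\emph{The threshold.} For all $X$ and $\beta$ we have $\Lambda(X;\beta)\ge\tilde g(0)+\tilde g'(0)(\E X+\beta)$. When $\beta\ge0$, the constant choice $h=\beta$ shows that this bound is exact to first order along the ray through $(X,\beta)$. Hence $p_*\ne0$ if and only if some $(w,\sigma)$ with $\sigma\ge0$ satisfies
\[
\sqrt{\frac2{\pi(\rho+\tau^2)}}\;m+\sum_{|a|=\ell}\sqrt{\frac{\bar\phi_a}\alpha}\,\sigma_a>\varepsilon_t\sqrt P .
\]
By the Cauchy--Schwarz inequality, this is \eqref{eq:collapse}.

\emph{The equations.} Let $p_*\ne0$ and $\alpha<\infty$. Replacing each $\sigma_a$ by $|\sigma_a|$ does not increase $\cW_\infty$, so $\sigma\ge0$. If $\sigma$ were zero, increasing one $\sigma_a$ would gain at first order through $\beta$ and cost only at second order. Hence $\beta>0$.

We have $\partial_Vg_{V_0+V}=-G'^2/2$, so the optimal $V$ in \eqref{eq:Lambda} solves $V\sqrt{\hat q}=\beta$. It is unique, because the proximal displacement $V|G'|$ increases strictly with $V$. We may therefore differentiate at fixed $V$. Gaussian integration by parts gives
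\[
\E[yz_aG']=\hat Vw_a-\hat m\sqrt{t_a},\qquad\E[yz'_aG']=\hat V\sigma_a .
\]
Stationarity in $w_a$ and $\sigma_a$ reads $N_aw_a=\hat m\sqrt{t_a}$ and $N_a\sigma_a=\sqrt{\hat q\bar\phi_a/\alpha}$. Substituting $\sigma_a$ in $V\sqrt{\hat q}=\beta$ gives the equation for $V$. If $\alpha=\infty$, then $\beta=0$, and the same differentiation applies with $V=0$. \qed

\subsection{Proof of Proposition~\ref{prop:tradeoff}}

Let $\mathsf E(\vartheta,\varkappa)$ be the integral in \eqref{eq:errors} with upper limit $\varkappa$. Then
\[
\partial_\varkappa\mathsf E>0,\qquad
\partial_\vartheta\mathsf E=-\frac{e^{-\varkappa^2/(2(1-\vartheta^2))}}{\pi\sqrt{1-\vartheta^2}}<0 .
\]

1. For $\ell=1$ we have $A=q$. The two errors are $\mathsf E(\vartheta,0)$ and $\mathsf E(\vartheta,\varepsilon_g)$, and both decrease strictly in $\vartheta$.

2. Here $\ell=2$ and $\alpha=\infty$. For small $\varepsilon_t$, Proposition~\ref{prop:linear} gives $\sigma=0$ and
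\[
(w_1,w_2)\propto\Big(\frac{\sqrt{t_1}}{1+\gamma},\ \frac{\sqrt{t_2}}{1+2\gamma}\Big),\qquad\gamma=\hat P/\hat V .
\]
The proportionality constant is positive, because $G'<0$ and $\E[y\xi\mid z,y]>0$. We have $\gamma>0$ for $\varepsilon_t>0$. The unique minimiser depends continuously on $\varepsilon_t$, so $\gamma\to0$ as $\varepsilon_t\to0$.

As a smooth function of $\gamma$, the alignment $\vartheta$ has a strict maximum at $\gamma=0$. It therefore decreases strictly, but only by $O(\gamma^2)$. The ratio $A/q=1+w_2^2/(w_1^2+w_2^2)$ has a strictly negative derivative at $\gamma=0$. For small $\gamma>0$, the clean error thus increases and the adversarial error decreases.

3. Here $\ell=3$ and $\alpha=\infty$, and only $t_1$ is non-zero. Take $\varepsilon_t=\E[yz_1]=\sqrt{2t_1/(\pi(t_1+\tau^2))}$. By the threshold argument above, no linear $p$ has $\cW_\infty(p)<\cW_\infty(0)$.

The function $z_1^3\in\mathcal V_3$ has training margin $(yz_1-\varepsilon_t)^3$. Its mean is the third central moment of the skew-normal variable $yz_1$, which equals $\frac{4-\pi}2\varepsilon_t^3>0$. Since $\tilde g'(0)<0$, a small positive multiple of $z_1^3$ has a lower value of $\cW_\infty$ than every linear function. Hence $p_*$ is not linear. \qed

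\end{document}
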